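# Size-independent generalization bounds for transformers and tensor programs with bounded updates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies networks that start from a Gaussian initialization and are trained by an arbitrary algorithm with bounded updates. Our main result is a generalization bound that does not grow with the width. It holds for every Lipschitz tensor program, a class that allows attention, normalization, and any reuse of a weight matrix or its transpose. The proof has two steps: 1) the activations on a few examples nearly determine the loss on the others, and 2) a few neurons of these activations suffice.

For transformers of width $m$ whose residual branches have bounded total weight, the generalization error on $n$ examples is $O(n^{-c}+e^{-m/4})$. This bound is independent of depth, number of heads, context length and vocabulary size. The exponent $c$ is absolute but small. We also determine exactly which unitarily invariant norms on the updates give width-independent generalization.

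## 1 Introduction

A learning algorithm lowers the loss on a finite sample, and it is judged by the loss on new data. The difference is the generalization error. Large models often have more parameters than examples, so a bound on this error is informative only if it stays controlled as the model grows.

Xu & Raginsky (2017) bound the error by the mutual information between the sample and the weights. Neu et al. (2021) reach noiseless algorithms by comparing them with a noisy surrogate. Fu & Zheng (2023) add noise only to the final iterate and obtain a bound for every algorithm with bounded updates, with Adam and large language models as the intended application.

The size of the model returns through the noise level. A network of width $m$ tolerates noise of variance about $1/m$ in each weight, and the information term is then of order $\sqrt{m/n}$. This leaves a basic question open: do bounded updates alone make an arbitrarily large transformer generalize?

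We show that they do, once the randomness of the initialization is used. We make no flatness assumption and no linearization. The updates may change the features of every layer by a constant amount.

Our contributions are the following:

- We prove a width-independent bound for all Lipschitz tensor programs. The sample complexity is polynomial in the number of operations and the stability constant, with an absolute degree (Theorem 4.1).
- We prove a bound for transformers that is also independent of depth, number of heads, context length and vocabulary size (Theorem 4.4).
- We characterize the update norms for which such results hold. Every finite Schatten norm suffices, and the operator norm does not (Theorem 5.1).

## 2 Related works

Earlier bounds start either from the learning algorithm or from the class of networks.

In the first group, stability bounds (Hardt et al., 2016) are tied to a particular update rule. Surrogate bounds (Neu et al., 2021; Fu & Zheng, 2023; Peng et al., 2026) contain a sensitivity term that must be controlled separately. Optimal rates are known for gradient methods on deep networks that remain almost linear in their weights (Zhou et al., 2026).

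In the second group, the bounds of Bartlett et al. (2017) and Golowich et al. (2018) use matrix norms that can grow polynomially with the width in our setting. The same is true of the transformer bounds of Edelman et al. (2022) and Trauger & Tewari (2024), although the latter are free of the context length. Nagarajan & Kolter (2019) asked whether Frobenius distance from a random initialization controls capacity at every width, and proved it for linear networks. Networks with one hidden layer are treated by Magen & Shamir (2023), Daniely & Granot (2024) and Lei & Xie (2026).

Tensor programs are due to Yang (2019). Their limit theorems describe one fixed computation as the width grows. **Our bound is uniform over all weights that a bounded-update algorithm can reach, including weights chosen with full knowledge of the sample and the initialization.**

## 3 Preliminary

For $u,v\in\mathbb R^m$, write $\langle u,v\rangle=u^\top v/m$ and $\|u\|=\langle u,u\rangle^{1/2}$. The ordinary Euclidean norm is $|u|$. For a matrix $Y$ with $m$ rows $Y_j$ and with columns $y_t$, put
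$$G(Y)=Y^\top Y/m,\qquad \|Y\|^2=\sum_t\|y_t\|^2=\frac1m\sum_j|Y_j|^2 .$$

The weights $W$ are a finite list of matrices. *Hidden* matrices are $m\times m$. *Embedding* matrices have $m$ rows and any number of columns. We write $\|W\|_F$ for the Frobenius norm of the whole list and $\|W\|_{\rm op}$ for its largest operator norm. The initialization $W_0\sim\mathbb P_0$ has independent $N(0,1/m)$ entries.

The sample $S_n=(z_1,\dots,z_n)\sim\mu^{\otimes n}$ is independent of $W_0$. For a loss $f(W,z)$, let $F_{S_n}$ and $F_\mu$ be the empirical and population risks. For a set $\mathcal U$ of accumulated updates, define
$$\mathrm{Gen}(\mathcal U)=\mathbb E\sup_{U\in\mathcal U}\big|F_{S_n}(W_0+U)-F_\mu(W_0+U)\big|.$$
This bounds the expected absolute generalization error of every algorithm whose accumulated update lies in $\mathcal U$.

**Definition 3.1 (Program).** A program of size $q$ with constant $\Lambda\ge1$ uses at most $q$ weight matrices. On an example $z$, it computes the columns of $Y=(y_1,\dots,y_q)$ in order. Each step is an embedding step $y_t=\sqrt m\,Ex_t$, or a hidden step
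$$y_t=M_tu_t,\qquad u_t=\varphi_t\Big(\sum_{s<t}c_{t,s}\big(G(y_1,\dots,y_{t-1})\big)\,y_s\Big).\tag{1}$$
Here $E$ is an embedding matrix and $|x_t|\le1$. The matrix $M_t$ is the identity, a hidden matrix, or the transpose of one. The loss is $f(W,z)=o_z(G(Y))$. We require:

1. $\varphi_t:\mathbb R\to\mathbb R$ acts coordinatewise, is $\Lambda$-Lipschitz, and is uniformly within $\Lambda$ of a positively homogeneous function.
2. On positive semidefinite matrices, $c_t$ has $\ell_1$ norm at most $\Lambda$ and is $\Lambda$-Lipschitz from the Frobenius norm to $\ell_1$.
3. $o_z$ is $\Lambda$-Lipschitz with values in $[-1,1]$.

All these ingredients may depend measurably on $z$. The same description defines a network at every width.

The activations include ReLU, GELU, SiLU and tanh. The coefficients $c_t$ express residual sums, softmax attention, and normalization with a positive stabilizer. Reusing matrices gives convolutional, recurrent and looped networks, and transposes give tied autoencoders.

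A *perturbed run* adds an error $e_t\in\mathbb R^m$ to $y_t$ before continuing. Let $[W]_z$ be the largest of the operator norms of the hidden matrices and the numbers $|Ex_t|$ over the embedding steps on $z$. Induction on (1) gives the crude bound
$$\|y_t\|\le(3\Lambda^2b)^t,\qquad b=1+[W]_z+\max_s\|e_s\|.\tag{2}$$

**Definition 3.2 (Stability).** A program is $\Lambda$-stable at radius $R$ if the following holds at every width and for every $z$. Any two perturbed runs with $[W]_z,[W']_z\le R$ and $\|e\|,\|e'\|\le1$ satisfy
$$\|Y\|\le\Lambda,\qquad \|Y-Y'\|+|f-f'|\le\Lambda\big([W-W']_z+\|e-e'\|\big).$$

This is a property of the forward pass and does not involve the training algorithm.

**Lemma 3.3.** Every program is stable at radius $R$, with a constant depending only on $q,\Lambda,R$.

## 4 Generalization bound

We first bound the error in terms of the effective rank of the accumulated update. We then specialize to bounded updates and to transformers.

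### 4.1 Generalization bounds with the effective rank of the update

**Theorem 4.1.** There are absolute constants $a,C\ge1$ with the following property. Let $D,r\ge1$ and $0<\delta\le1/2$. Take a program of size $q$ with constant $\Lambda$ that is $\Lambda$-stable at radius $2D+21$. Let $\mathcal U$ consist of the updates in which each matrix has operator norm at most $D$ and at most $r$ singular values above $\delta$. Then for all $m,n,\mu$,
$$\mathrm{Gen}(\mathcal U)\le\frac{(\Lambda qDr/\delta)^a}{\sqrt n}+C\big(\Lambda\delta+qe^{-2m}\big).$$

The last term accounts for initializations of unusually large norm.

**Proof sketch.** The full proof is in Appendix A.

**Step 1.** Add a little noise to the final weights. Their law then has relative entropy at most $m\kappa$ with respect to $\mathbb P_0$, where $\kappa$ does not depend on $m$.

**Step 2.** Reveal the activations on random examples, one example at a time. By the chain rule, one of the first $k_0$ examples contributes at most $m\kappa/k_0$. Under $\mathbb P_0$, the weights remain Gaussian given the earlier activations, so the loss on this example concentrates at exponential rate $m$. The two factors of $m$ cancel, and the earlier activations predict the loss.

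**Step 3.** Sample $m'$ neurons and regard their activations as those of a network of width $m'$. We show that the narrow network makes nearly the same predictions. These predictions use an amount of information that does not depend on $m$.

**Technique novelty.** With shared weights, a matrix is not independent of the vectors it multiplies, and the $n$ forward passes may reveal it completely. We therefore apply the chain rule across examples. To compare two widths, we show that the log-likelihood per neuron is essentially a function of one Gram matrix. Sampling neurons nearly preserves that matrix and loses almost no entropy per neuron.

Several ingredients are borrowed. Step 1 is a form of the surrogate of Fu & Zheng (2023). Gaussian conditioning on adaptive matrix–vector products comes from Bolthausen (2014) and Bayati & Montanari (2011). Step 2 is modeled on the pinning arguments of Montanari (2008) and Raghavendra & Tan (2012). Generalization through a compressed surrogate appears in Arora et al. (2018).

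### 4.2 Generalization bounds for algorithms with bounded updates

**Definition 4.2.** Following Fu & Zheng (2023), an algorithm $W_t=W_{t-1}+\eta_tv_t$, $t\le T$, has bounded updates in a given norm if each matrix of each $v_t$ has norm at most $L$. Its budget is $D=\max\{1,L\sum_t\eta_t\}$.

**Corollary 4.3.** Let $2\le p<\infty$. On any program, an algorithm with bounded updates in the Schatten $p$-norm has expected absolute generalization error at most
$$C\big(n^{-1/(4ap)}+e^{-2m}\big),$$
where $C$ depends only on $q,\Lambda,D,p$. The case $p=2$ is the Frobenius norm.

Because Theorem 4.1 is polynomial in $q$ and $\Lambda$, it also handles transformers whose number of operations is unbounded.

An example is a token sequence $z=(\omega_1,\dots,\omega_{N+1})$ over a vocabulary of size $V$. Fix $\lambda>0$ and an activation $\varphi$ as in Definition 3.1. Put $\nu(h)=h/\sqrt{\lambda+\|h\|^2}$. A *branch* is a causal attention head or a feedforward block:
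$$B(h)_i=W_O\sum_{j\le i}\operatorname{softmax}_{j\le i}\big(\langle W_Q\nu(h_i),W_K\nu(h_j)\rangle\big)W_V\nu(h_j),$$
$$\text{or}\qquad B(h)_i=W_2\,\varphi\big(W_1\nu(h_i)\big).$$
With $\mathbf 1_v$ denoting a standard basis vector, the network computes
$$h^0_i=\sqrt m\,(E_{\rm tok}\mathbf 1_{\omega_i}+E_{\rm pos}\mathbf 1_i),\qquad h^\ell=h^{\ell-1}+\sum_{B\text{ in layer }\ell}w_B\,B(h^{\ell-1}),$$
for fixed branch weights $w_B>0$. Its logits are $\xi_{i,v}=\langle\sqrt mE_{\rm out}\mathbf 1_v,\nu(h^{\rm last}_i)\rangle$. The loss is the next-token cross-entropy minus the constant $\log V$:
$$f(W,z)=\frac1N\sum_{i\le N}\Big(\log\Big(\frac1V\sum_ve^{\xi_{i,v}}\Big)-\xi_{i,\omega_{i+1}}\Big).$$
Matrices of the same type and shape may be tied in any way.

**Theorem 4.4.** Suppose $\sum_Bw_B\le\gamma$, and that $V$ and the number of weight matrices are at most $e^m$. Let $\mathcal U$ consist of the updates in which each matrix has Frobenius norm at most $D$, where $D\ge1$. Then
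$$\mathrm{Gen}(\mathcal U)\le C\big(n^{-c}+e^{-m/4}\big),$$
where $c>0$ is absolute and $C$ depends only on $D,\gamma,\lambda,\varphi$.

**Remark 4.5.** The budget applies to each matrix separately, so the total distance from initialization may grow with the depth. For a fixed architecture, all $w_B$ may equal one. If each layer averages its heads and is scaled by the inverse depth, then $\gamma=1$ at every size.

## 5 Analysis

### 5.1 Algorithms with bounded updates

Fu & Zheng (2023) show that each coordinate of the update direction of Adam, without bias correction and with $\beta_1^2<\beta_2$, is at most
$$L=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$
RMSprop is the case $\beta_1=0$, and for Adagrad the bound is $L=1$.

Divide the learning rate of each matrix by the square root of its number of entries. These algorithms then have Frobenius-bounded updates at every size. For a hidden matrix the learning rate is $\eta_t/m$, which is the maximal update scaling for Adam (Yang et al., 2022). Theorem 4.4 therefore applies whenever $\sum_t\eta_t=O(1)$, for any batch size and any number of epochs. It also applies to any algorithm with Frobenius-clipped updates and the same budget.

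### 5.2 Dependence on the update norm

Let $\mathcal N$ be a unitarily invariant norm, given by a symmetric gauge function of the singular values. Let $\tau_k=\mathcal N(I_k)$ and normalize so that $\tau_1=1$. Let $\mathcal U_{\mathcal N}$ consist of the updates in which each matrix has $\mathcal N$-norm at most $D$, where $D\ge1$.

**Theorem 5.1.**

1. If $\tau_k\to\infty$, then $\mathrm{Gen}(\mathcal U_{\mathcal N})\to0$ as $\min(n,m)\to\infty$. The convergence is uniform over all distributions and all programs with given $q,\Lambda$.
2. If $\tau=\sup_k\tau_k<\infty$, then for every $n$ there are a distribution and a program with $q=2$, $\Lambda=1$ for which $\liminf_{m\to\infty}\mathrm{Gen}(\mathcal U_{\mathcal N})\ge1/(2\tau)$.

The overfitting update in part 2 is a single orthogonalized gradient step.

### 5.3 Compared with earlier bounds

Table 1 compares bounds for updates of constant Frobenius norm around a Gaussian initialization.

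| Work | Architecture | Growth with width | Rate in $n$ |
|---|---|---|---|
| Fu & Zheng (2023), information term at noise variance $\asymp1/m$ | any | $\sqrt m$ | $n^{-1/2}$ |
| Bartlett et al. (2017) | feedforward | polynomial | $\tilde O(n^{-1/2})$ |
| Edelman et al. (2022) | transformer | polynomial | $\tilde O(n^{-1/2})$ |
| Daniely & Granot (2024) | one hidden layer | polylogarithmic | $\tilde O(n^{-1/2})$ |
| Corollary 4.3, Theorem 4.4 | any program; transformer | none | $n^{-c}$ |

*Table 1. Our bounds remove the growth with width and have a smaller exponent in $n$.*

## 6 Connection to practice

**Scaling the model with the data.** Fu & Zheng (2023) emphasize the regime in which the number of parameters is proportional to $n$. Their guarantee for noiseless algorithms in this regime needs a favorable Hessian trace. Theorem 4.4 needs no curvature assumption and allows the model to grow arbitrarily fast. Its attention scaling is that of Yang et al. (2022), and inverse-depth scaling is used by Dey et al. (2025).

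**Gap between theory and practice.** In long training runs the budget grows with $n$, whereas we hold it fixed. The budget also applies to the embedding tables. Their learning rate must therefore decrease with the vocabulary size if the bound is to be independent of it.

## 7 Future work

The main open question is whether the exponent in Theorem 4.4 can be raised to $1/2$. It would also be useful to treat non-Gaussian initializations, where conditioning on activations no longer gives a Gaussian law.

## 8 Limitation

The exponent $c$ is small and unoptimized. We do not obtain the rate $n^{-1/3}$ discussed by Fu & Zheng (2023). The constant in Theorem 4.4 grows very quickly with $D$, so the bound is not numerically useful at current sample sizes. We do not cover hard routing, attention logits scaled by $1/\sqrt m$, or coordinatewise products of two unbounded vectors, as in SwiGLU.

## 9 Conclusion

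From a Gaussian initialization, bounded updates give generalization at a polynomial rate that does not deteriorate with the width. This holds for every Lipschitz tensor program and every optimizer. For transformers with bounded total branch weight, the other size parameters drop out as well.

## Appendix A: Proof of Theorem 4.1

### A.1 Conventions and standard facts

Put
$$R=2D+21,\qquad\sigma=\frac{\delta}{4qD},\qquad\kappa=\frac{qrD^2}{\sigma^2},\qquad k_0=\lceil\kappa\Lambda^2/\delta^3\rceil .$$
In this appendix $C$ is an absolute constant. The symbol $\mathsf P$ stands for a power of $\Lambda qDr/\delta\ge2$ with an absolute exponent. Both may change from line to line. In particular $1/\sigma,\kappa,k_0q\le\mathsf P$, and $\mathsf P$ never depends on $m$, on $n$, or on the parameter $\theta$ below.

**Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$. A matrix with $m$ rows, at most $m$ columns and independent $N(0,1/m)$ entries has expected operator norm at most $2$. Decreasing the covariance of a centered Gaussian decreases the mean of every seminorm.

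Hence, if $\Xi$ is a centered Gaussian weight list with covariance at most $I/m$, and $\zeta_1,\dots,\zeta_q$ are standard Gaussian vectors, then
$$\Pr\big(\max\{[\Xi]_z,\|\zeta_1\|,\dots,\|\zeta_q\|\}>2+s\big)\le3qe^{-ms^2/2}.\tag{3}$$

**Information inequalities.** For laws $Q,P$ and an event $\mathcal A$,
$$Q(\mathcal A)\le\frac{\mathrm{KL}(Q\|P)+1}{\log(1/P(\mathcal A))}.\tag{4}$$
For independent uniform signs $\varepsilon_i$, any random variable $\mathcal V$, and functions $g_i$ with values in $[-1,1]$,
$$\mathbb E\Big|\frac1n\sum_i\varepsilon_ig_i(\mathcal V)\Big|\le\sqrt{\frac{2(I(\varepsilon;\mathcal V)+1)}n}.\tag{5}$$
Both follow from the Donsker–Varadhan formula, the second as in Xu & Raginsky (2017).

### A.2 The likelihood of a transcript

Fix a list of $k\le k_0$ examples. Run the program on each with the same weights $W$ and with errors $\sigma\zeta_t$, where the $\zeta_t$ are independent standard Gaussian vectors. We call these *noisy runs*. The *transcript* $Y\in\mathbb R^{m\times K}$, with $K=kq$, lists all their vectors.

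For any matrix $Y$ with $K$ columns, formula (1) defines $u_t$ from the earlier columns of the same run. Set $u_t=0$ at embedding steps, and let
$$X=X(Y)=(y_1,\dots,y_K,u_1,\dots,u_K).$$
Its rows satisfy $|X_j|\le\mathsf P(1+|Y_j|)$.

With $X$ held fixed, let $\hat y_t(W)$ be $M_tu_t$ or $\sqrt mEx_t$, according to the type of the step. This is affine in $W$. Given $W$ and the earlier columns, $y_t$ has law $N(\hat y_t(W),\sigma^2I)$. So for $W\sim\mathbb P_0$, the joint density of $(W,Y)$ is proportional to $e^{-m\Phi_X(W)}$, where
$$\Phi_X(W)=\frac12\|W\|_F^2+\frac1{2\sigma^2}\sum_t\|y_t-\hat y_t(W)\|^2 .$$
This is quadratic in $W$, with Hessian $H\succeq I$. The posterior of $W$ given $Y$ is therefore Gaussian, with mean $\hat W(Y)=\arg\min\Phi_X$ and covariance $H^{-1}/m\preceq I/m$.

The Hessian acts separately on each matrix $M$ of the list:
$$M\mapsto M+\sigma^{-2}(MA+BM).\tag{6}$$
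For a hidden matrix, $A=\sum u_tu_t^\top/m$ over the steps that apply it, and $B$ is the same sum over the steps that apply its transpose. For an embedding matrix, $A=\sum x_tx_t^\top$ over its steps and $B=0$.

Let $p_m$ be the density of the transcript at width $m$ when $W\sim\mathbb P_0$.

**Lemma A.1.** There is a function $\mathcal L(X)$, depending on $X$ only through $G(X)$, such that
$$\Big|-\frac1m\log p_m(Y)-\mathcal L(X)\Big|\le\frac{\mathsf P\|X\|^2}m.\tag{7}$$
If $Y,Y'$ have any two widths and $\beta=1+\|X\|+\|X'\|$, then
$$|\mathcal L(X)-\mathcal L(X')|+\big|\|\hat W(Y)\|_{\rm op}-\|\hat W(Y')\|_{\rm op}\big|\le\mathsf P\beta^3\|G(X)-G(X')\|_F^{1/2}.\tag{8}$$

*Proof.* Gaussian integration gives
$$-\log p_m(Y)=\tfrac{mK}2\log(2\pi\sigma^2)+m\min\Phi_X+\tfrac12\log\det H .$$
Define
$$\mathcal L(X)=\tfrac K2\log(2\pi\sigma^2)+\min\Phi_X+\tfrac12\sum_{\text{matrices}}\big[\log\det(I+A/\sigma^2)+\log\det(I+B/\sigma^2)\big].$$
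Let $a_i,b_j$ be the eigenvalues of $A/\sigma^2$ and $B/\sigma^2$. The map (6) has eigenvalues $1+a_i+b_j$. The quantity
$$\log(1+a_i)+\log(1+b_j)-\log(1+a_i+b_j)$$
lies in $[0,a_i]$ and vanishes if $b_j=0$. At most $K$ of the $b_j$ are nonzero, and none are for an embedding matrix. Summing gives (7).

Let $\Pi$ project onto the column span of $X$. Replacing each hidden matrix $M$ by $\Pi M\Pi$, and each embedding matrix $E$ by $\Pi E$, does not increase $\Phi_X$. The minimization thus takes place in this span, with inner product $\langle\cdot,\cdot\rangle$, where $\sqrt mE$ is viewed as a map into the span. The nonzero eigenvalues of the hidden $A$ and $B$ are those of blocks of $G(X)$. Hence $\mathcal L$ and $\|\hat W\|_{\rm op}$ depend only on $G(X)$.

We may therefore replace $X,X'$ by the columns of $G(X)^{1/2},G(X')^{1/2}$ in one Euclidean space. Let $d$ be the Frobenius distance between these square roots. The inequality of Powers & Størmer (1970) bounds $d^2$ by the trace norm of $G(X)-G(X')$. Thus $d^2\le\mathsf P\|G(X)-G(X')\|_F$.

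Comparison with $W=0$ shows that both minimizers have Frobenius norm at most $\mathsf P\beta$. On that ball,
$$|\Phi_X-\Phi_{X'}|\le\mathsf P\beta^3d,\qquad\|\nabla\Phi_X-\nabla\Phi_{X'}\|_F\le\mathsf P\beta^2d .$$
The first bound compares the minima. By strong convexity, the second compares the minimizers. Finally, $A\mapsto\log\det(I+A)$ is $1$-Lipschitz in trace norm on positive semidefinite matrices, so the determinant terms differ by at most $\mathsf P\beta d$. ∎

**Lemma A.2.** Let $Y$ be the transcript produced by $W$ and the noise matrix $\zeta$. Suppose that each hidden matrix has operator norm at most $b$, as does each embedding matrix restricted to the span of its inputs $x_t$. Then
$$\|\hat W(Y)\|_{\rm op}\le2b+2\|\zeta\|_{\rm op}/\sqrt m .$$

*Proof.* Fix a hidden matrix $M$. The map $\mathcal S(M)=\sigma^2M+MA+BM$ has inverse
$$\mathcal S^{-1}(M)=\int_0^\infty e^{-s\sigma^2}e^{-sB}Me^{-sA}\,ds .$$
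Let $U_A,\zeta_A$ collect the columns $u_t,\zeta_t$ of the steps that apply $M$. Define $U_B,\zeta_B$ likewise for $M^\top$. The normal equations give
$$\hat M=M-\sigma^2\mathcal S^{-1}(M)+\frac\sigma m\mathcal S^{-1}\big(\zeta_AU_A^\top+U_B\zeta_B^\top\big).$$
The first two terms have norm at most $b$ each. Since $A=U_AU_A^\top/m$,
$$\|U_A^\top e^{-sA}\|_{\rm op}/\sqrt m\le\sup_{x\ge0}\sqrt x\,e^{-sx}=(2es)^{-1/2},$$
and the same holds for $B$. Also $\sigma\int_0^\infty e^{-s\sigma^2}(2es)^{-1/2}ds=\sqrt{\pi/(2e)}<1$. So the last term has norm at most $2\|\zeta\|_{\rm op}/\sqrt m$.

For an embedding matrix, use the same computation on the span of its inputs, with $u_t=\sqrt m\,x_t$ and $B=0$. ∎

### A.3 Predicting from a transcript

Given a transcript $Y$ and one more example $z$, draw $W$ from the posterior. Let $Y^+$ be a noisy run of $W$ on $z$ with fresh noise $\zeta$. Its density is
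$$p_m(Y^+\mid Y)=p_m(Y,Y^+)/p_m(Y).$$
Let $g_m(z\mid Y)\in[-1,1]$ be the smallest median of $o_z(G(Y^+))$.

**Lemma A.3.** There is $m_0\le\mathsf P$ such that the following holds whenever $m\ge m_0$ and $\|\hat W(Y)\|_{\rm op}\le R-4$.

(a) There is a map $Y^\circ(W,\zeta)$, depending only on $z$ and $m$, with $\|Y^\circ\|\le\Lambda$. It is $2\Lambda$-Lipschitz for the norm $(\|W\|_F^2+\|\zeta\|^2)^{1/2}$, and
$$\mathbb E\big(\sqrt m\,\|Y^+-Y^\circ\|\big)^8\le1 .$$

(b) For every law $Q$ of $Y^+$ on $\mathbb R^{m\times q}$,
$$Q\big(|o_z(G(Y^+))-g_m(z\mid Y)|>\delta\big)\le\frac{C\Lambda^2}{m\delta^2}\Big(\mathrm{KL}\big(Q\,\|\,p_m(\cdot\mid Y)\big)+1\Big).$$

*Proof.* Consider the set on which $[W]_z\le R$ and all $\|\zeta_t\|\le4$. By (3), its complement has probability at most $3qe^{-2m}$. On this set $\|\sigma\zeta\|\le1$, so stability makes both the run and its loss $2\Lambda$-Lipschitz.

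Extend the run by Kirszbraun's theorem and project onto the ball of radius $\Lambda$. This defines $Y^\circ$. By (2) and (3), $\mathbb E(\|Y^+\|+\Lambda)^{16}\le\mathsf P^q$. Cauchy–Schwarz bounds the expectation in (a) by $m^4\mathsf P^qe^{-m}$. This is at most $1$ once $m\ge\mathsf P$.

Extend the loss in the same way. The extension is a $2\Lambda/\sqrt m$-Lipschitz function of a standard Gaussian vector. So the loss lies within $\delta/2$ of a fixed number, except with probability at most
$$2e^{-m\delta^2/(32\Lambda^2)}+3qe^{-2m}\le e^{-m\delta^2/(C\Lambda^2)}<\tfrac12,$$
again once $m\ge\mathsf P$. The median is then within $\delta/2$ of that number, and (4) gives (b). ∎

### A.4 Narrowing a transcript

Call a transcript of $k<k_0$ examples *regular* if
$$\|Y\|\le\Lambda\sqrt k\qquad\text{and}\qquad\|\hat W(Y)\|_{\rm op}\le R-5 .$$

A few rows may carry much of the norm of $Y$, so we sample rows by importance. For $0<\theta\le1/2$, put
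$$m'=\lceil\theta^{-6}\rceil,\qquad\rho_j=\max\{1,\theta|Y_j|\},\qquad\bar\rho=\frac1m\sum_j\rho_j^2,\qquad\pi_j=\frac{\rho_j^2}{m\bar\rho}.$$
Draw $J_1,\dots,J_{m'}$ independently from $\pi$. Define a transcript $\bar Y$ of width $m'$ by
$$\bar Y_l=Y_{J_l}/\rho_{J_l}+\theta\chi_l,\tag{9}$$
where the $\chi_l$ are independent standard Gaussian rows.

**Lemma A.4.** If $Y$ is regular and $m\ge m'$, then for every example $z$,
$$\Pr\big(|g_{m'}(z\mid\bar Y)-g_m(z\mid Y)|>3\delta\big)\le\mathsf P\sqrt\theta .$$

*Proof.* We may assume $m'\ge m_0$, since otherwise the bound is trivial. The transcript $Y$ is fixed throughout. Call a row $j$ *heavy* if $\rho_j>1$, and *light* otherwise. Then
$$\frac1m\sum_{j\text{ heavy}}\rho_j^2\le\theta^2\|Y\|^2\le\mathsf P\theta^2,\qquad1\le\bar\rho\le1+\mathsf P\theta^2 .\tag{10}$$

Let $Z=(Y,Y^+)$ with $Y^+\sim p_m(\cdot\mid Y)$, and take independent copies $Z^{(1)},\dots,Z^{(m')}$. Extend (9) to a matrix $\bar Z=(\bar Y,\bar Y^+)$ with rows
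$$\bar Z_l=Z^{(l)}_{J_l}/\rho_{J_l}+\theta\chi_l,$$
where each $\chi_l$ has $q$ more coordinates. These rows are independent and identically distributed. We will show that $\bar Y^+$ is close in relative entropy to a true run of the narrow network.

**Step 1: moments of a row.** We claim that
$$(\mathbb E|Z_j|^8)^{1/8}\le\mathsf P(1+|Y_j|)\le\mathsf P\rho_j/\theta .\tag{11}$$

Write $X=X(Y)$, so that $\|X\|\le\mathsf P$. Take independent $\Xi\sim\mathbb P_0$ and standard Gaussian vectors $\zeta'_t$. Let $W$ minimize
$$\frac12\|W-\Xi\|_F^2+\frac1{2\sigma^2}\sum_t\|y_t+\sigma\zeta_t'-\hat y_t(W)\|^2 .$$
The normal equations show that $W$ is Gaussian with mean $\hat W(Y)$ and covariance $H^{-1}/m$. It is therefore a posterior sample (Papandreou & Yuille, 2010).

Exchange rows $j$ and $j'$ of $X$ to obtain $X'$. Let $W'$ be the corresponding minimizer, with the same $\Xi$ and $\zeta'$. Compare the two gradients at $W$, noting that the gradient of $\frac12\|y-Mu\|^2$ is $(Mu-y)u^\top/m$. Strong convexity gives
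$$\|W-W'\|_F\le\mathsf P\big(1+[W]_z+\|\zeta'\|\big)\|X-X'\|,\qquad\|X-X'\|=\sqrt{2/m}\,|X_j-X_{j'}| .$$

Programs commute with permutations of the $m$ coordinates. Hence $W'$ has the law of $W$ with coordinates $j,j'$ exchanged, and row $j$ of a noisy run of $W'$ has the law of $Y^+_{j'}$. Apply Lemma A.3(a) to $W$ and $W'$ with the same fresh noise. The length of a row is at most $\sqrt m$ times the norm $\|\cdot\|$ of the matrix, so
$$(\mathbb E|Y^+_j|^2)^{1/2}\le(\mathbb E|Y^+_{j'}|^2)^{1/2}+2+\mathsf P|X_j-X_{j'}| .$$
Averaging over $j'$ bounds the left side by $\mathsf P(1+|Y_j|)$.

Each entry of $Y^\circ$ is a $2\Lambda$-Lipschitz function of a standard Gaussian vector. So $Y_j^\circ$ is within $\mathsf P$ of its mean in $L^8$. Together with Lemma A.3(a), this proves (11).

**Step 2: Gram matrices.** Let $\Gamma=\mathbb EG(Z)$. Freeze the coefficients in (1) at their values on the appropriate blocks of $\Gamma$. This gives a map on rows,
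$$\Psi(y)=\big(y,\ (\varphi_t(y\cdot c_t(\Gamma)))_t\big),$$
with $\varphi_t=0$ at embedding steps. It is $\mathsf P$-Lipschitz and $|\Psi(0)|\le\mathsf P$. The assumption on the activations gives
$$|\Psi(y/\rho)-\Psi(y)/\rho|\le\mathsf P\qquad(\rho\ge1).$$
Apply $\Psi$ to matrices row by row. For a matrix $Z'$ of any width,
$$\|X(Z')-\Psi(Z')\|\le\mathsf P\|Z'\|\,\|G(Z')-\Gamma\|_F .\tag{12}$$

Let $\Gamma^*=\mathbb EG(\Psi(Z))$, whose leading block is $\Gamma$. By Lemma A.3(a) and Gaussian concentration, $G(\Psi(Z))$ is within $\mathsf P/\sqrt m\le\mathsf P\theta$ of $\Gamma^*$ in $L^4$.

Now consider the narrow matrix. The vector $\Psi(Z^{(l)}_{J_l})/\rho_{J_l}$ has second moment matrix exactly $\Gamma^*/\bar\rho$. Its distance from $\Psi(\bar Z_l)$ is at most
$$\mathsf P\big(\theta|\chi_l|+\mathbf 1\{J_l\text{ heavy}\}\big),$$
which is at most $\mathsf P\theta$ in $L^2$ by (10). So $\mathbb EG(\Psi(\bar Z))$ is within $\mathsf P\theta$ of $\Gamma^*$.

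By (11), $G(\Psi(\bar Z))$ is an average of $m'$ independent matrices with $L^4$ norm at most $\mathsf P\theta^{-2}$. Its fluctuation in $L^4$ is therefore at most $\mathsf P\theta^{-2}/\sqrt{m'}\le\mathsf P\theta$.

Thus both $G(\Psi(Z))$ and $G(\Psi(\bar Z))$ are within $\mathsf P\theta$ of $\Gamma^*$ in $L^4$. With (12) and Hölder's inequality, we obtain
$$\mathbb E\|G(X(Z))-G(X(\bar Z))\|_F\le\mathsf P\theta,\qquad\mathbb E\|X(Z)\|^8+\mathbb E\|X(\bar Z)\|^8\le\mathsf P .\tag{13}$$
The same bounds hold for $Y$ and $\bar Y$, because $X(Y)$ and $X(\bar Y)$ consist of some of the same columns.

**Step 3: relative entropy.** Let $h$ denote differential entropy, so that $h(Y^+)=-\mathbb E\log p_m(Y^+\mid Y)$. Apply Lemma A.1 to the pairs $Z,\bar Z$ and $Y,\bar Y$. By (13) and Cauchy–Schwarz,
$$-\frac1{m'}\mathbb E\log p_{m'}(\bar Y^+\mid\bar Y)\le\frac{h(Y^+)}m+\mathsf P\sqrt\theta .\tag{14}$$

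Put $h_j=h(Y_j^+)$ and $\bar h_j=h(Y^+_j/\rho_j+\theta\chi)$, with $\chi$ an independent standard Gaussian vector in $\mathbb R^q$. Given the indices $J_l$, the rows of $\bar Y^+$ are independent of each other and of $\bar Y$. Conditioning reduces entropy, and entropy is subadditive. Hence
$$\frac{h(\bar Y^+\mid\bar Y)}{m'}\ge\sum_j\pi_j\bar h_j,\qquad\frac{h(Y^+)}m\le\frac1m\sum_jh_j .$$

The fresh noise in each step bounds $h_j$ from below. The Gaussian maximum entropy bound and (11) bound it from above:
$$q\log\sigma\le h_j\le q\log(\mathsf P\rho_j/\theta).$$
Adding an independent variable does not reduce entropy. So $\bar h_j\ge q\log\theta$ for all $j$, and $\bar h_j\ge h_j$ for light $j$.

By (10), heavy rows contribute at least $-\mathsf P\theta^2\log(1/\theta)$ to $\sum_j\pi_j\bar h_j$. They contribute at most $\mathsf P\theta^2\log(1/\theta)$ to $\frac1m\sum_jh_j$, where we use $\log\rho_j\le\rho_j^2$. On light rows, $|h_j|\le\mathsf P\log(1/\theta)$ and $\pi_j=1/(m\bar\rho)$. Replacing this weight by $1/m$ causes an error of the same order. Therefore
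$$\frac{h(\bar Y^+\mid\bar Y)}{m'}\ge\frac{h(Y^+)}m-\mathsf P\theta .$$
Subtracting this from (14) gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\bar Y^+\mid\bar Y)\,\big\|\,p_{m'}(\cdot\mid\bar Y)\big)\le m'\,\mathsf P\sqrt\theta .\tag{15}$$

**Step 4: comparing the predictions.** By (8), (13) and Markov's inequality, $\|\hat W(\bar Y)\|_{\rm op}\le R-4$ except with probability $\mathsf P\sqrt\theta$. Consider the four numbers
$$g_{m'}(z\mid\bar Y),\qquad o_z(G(\bar Y^+)),\qquad o_z(G(Y^+)),\qquad g_m(z\mid Y).$$
Each consecutive pair differs by at most $\delta$, except with probability $\mathsf P\sqrt\theta$:

- for the first pair, use Lemma A.3(b) at width $m'$ together with (15);
- for the second, use (13) and the Lipschitz bound on $o_z$;
- for the third, use Lemma A.3(b) at width $m$ with zero relative entropy. ∎

### A.5 Completing the proof

By symmetrization, it suffices to fix $z_1,\dots,z_n$ and bound
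$$\mathcal R=\mathbb E\Big|\frac1n\sum_i\varepsilon_if(W_0+U,z_i)\Big|$$
for an arbitrary measurable choice $U=U(\varepsilon,W_0)\in\mathcal U$.

**The surrogate.** Obtain $U'$ from $U$ by deleting all singular values that are at most $\delta$. Then $\|U'\|_F^2\le qrD^2$. With $\alpha=\sqrt{1-\sigma^2}$ and an independent $\Xi\sim\mathbb P_0$, put
$$\tilde W=\alpha(W_0+U')+\sigma\Xi .$$
Given $\varepsilon$ and $W_0$, this is the Gaussian vector $\alpha W_0+\sigma\Xi$ shifted by $\alpha U'$. The unshifted vector has marginal law $\mathbb P_0$. Joint convexity of relative entropy gives $\mathrm{KL}(\mathrm{Law}(\tilde W\mid\varepsilon)\|\mathbb P_0)\le m\kappa$. Consequently,
$$I(\varepsilon;\tilde W)\le m\kappa,\qquad\mathrm{KL}(\mathrm{Law}(\tilde W)\,\|\,\mathbb P_0)\le m\kappa .\tag{16}$$

Fix $z$. By (3), each of $W_0$, $\Xi$ and $\alpha W_0+\sigma\Xi$ has $[\cdot]_z\le4$, except with probability $Cqe^{-2m}$. In that case $[W_0+U-\tilde W]_z\le3\delta$. Stability gives
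$$\mathbb E|f(W_0+U,z)-f(\tilde W,z)|\le C(\Lambda\delta+qe^{-2m}).\tag{17}$$
The same bound holds for the loss of a noisy run of $\tilde W$, because $4\sigma\sqrt q\le\delta$.

Choose $\theta=1/\mathsf P$ so small that the probability in Lemma A.4 is at most $\delta$ and
$$m'\ge\max\{m_0,\ k_0q,\ \Lambda^2/\delta^3\}.$$
We still have $m'\le\mathsf P$. If $m<m'$, the theorem follows from (16), (17) and (5) with $\mathcal V=\tilde W$. Assume from now on that $m\ge m'$.

**Revealing examples.** Draw independent uniform indices $i_1,\dots,i_{k_0}\in\{1,\dots,n\}$. Let $Y^1,\dots,Y^{k_0}$ be noisy runs of $\tilde W$ on the corresponding examples. By (16), data processing and the chain rule,
$$\sum_{k<k_0}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y^{k+1}\mid Y^{\le k},\text{indices})\,\big\|\,p_m(\cdot\mid Y^{\le k})\big)\le m\kappa .$$
Fix a $k\ge0$ whose term is at most $m\kappa/k_0$. Write $Y=Y^{\le k}$ and $\iota=i_{k+1}$.

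The inputs of each embedding matrix in these $k$ runs span at most $kq\le m$ dimensions, and they are independent of $W_0$ and $\Xi$. Except with probability $(q+1)e^{-2m}$, Lemma A.2 therefore applies with $b=D+4$ and $\|\zeta\|_{\rm op}\le4\sqrt m$. It gives $\|\hat W(Y)\|_{\rm op}\le2D+16=R-5$. On the same event, stability gives $\|Y\|\le\Lambda\sqrt k$. So $Y$ is regular.

By Lemma A.3(b),
$$\Pr\big(Y\text{ regular},\ |o_{z_\iota}(G(Y^{k+1}))-g_m(z_\iota\mid Y)|>\delta\big)\le\frac{C\Lambda^2}{\delta^2}\Big(\frac\kappa{k_0}+\frac1m\Big)\le C\delta .$$
Construct $\bar Y$ by (9). Combining this estimate with Lemma A.4 and the noisy version of (17),
$$\mathbb E\big|f(W_0+U,z_\iota)-g_{m'}(z_\iota\mid\bar Y)\big|\le C(\Lambda\delta+qe^{-2m}).\tag{18}$$

**Counting information.** The predictions $g_{m'}(z_i\mid\bar Y)$ are fixed functions of $\mathcal V=(i_1,\dots,i_k,\bar Y)$. The indices are independent of $\varepsilon$. Each entry of $\bar Y$ is a number of size at most $1/\theta$ plus independent Gaussian noise of variance $\theta^2$. The capacity of the Gaussian channel gives
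$$I(\varepsilon;\mathcal V)\le\tfrac12m'kq\log(1+\theta^{-4})\le\mathsf P .$$
The index $\iota$ is uniform and independent of $(\varepsilon,W_0,U,\mathcal V)$. So (18) bounds the average prediction error over the whole sample. With (5),
$$\mathcal R\le\mathsf P/\sqrt n+C(\Lambda\delta+qe^{-2m}).$$
This proves Theorem 4.1. ∎

## Appendix B: Proof of Lemma 3.3 and Corollary 4.3

Here $C$ depends only on $q,\Lambda,R$. By (2), all vectors in the two perturbed runs have norm at most $C$. Let $d_t$ be the distance between their first $t$ columns. The Gram matrices used at step $t$ differ by at most $Cd_{t-1}$, so $\|u_t-u'_t\|\le Cd_{t-1}$. Hence
$$d_t\le C\big(d_{t-1}+[W-W']_z+\|e_t-e_t'\|\big).$$
Induction and the Lipschitz bound on $o_z$ prove Lemma 3.3.

For the corollary, each matrix of the accumulated update has Schatten $p$-norm at most $D$. It has operator norm at most $D$ and at most $r=(D/\delta)^p$ singular values above $\delta$. Apply Lemma 3.3 and Theorem 4.1 with $\delta=\frac12n^{-1/(4ap)}$. Since $(p+1)/(4p)\le3/8$, the first term is $O(n^{-1/8})=O(n^{-1/(4ap)})$. ∎

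## Appendix C: Proof of Theorem 4.4

Here $C$ depends only on $D,\gamma,\lambda,\varphi$. Let $\mathcal E$ be the event that, at initialization, every hidden matrix has operator norm at most $4$ and every column of $E_{\rm out}$ has length at most $4$. Then $\Pr(\mathcal E^c)\le2e^{-m}$.

The loss is at most twice the largest column length of $E_{\rm out}$ in absolute value. Since $V\le e^m$, its supremum over updates and examples has second moment at most $C$. So $\mathcal E^c$ contributes at most $Ce^{-m/2}$ to $\mathrm{Gen}(\mathcal U)$.

Fix $W=W_0+U$ with $W_0\in\mathcal E$, an example $z$, and an integer $s\ge2$. The map $\nu$ is bounded by $1$ and is $\lambda^{-1/2}$-Lipschitz. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence each branch is bounded by $C$ and is $C$-Lipschitz in the norm $\max_i\|h_i\|$.

We now sample positions, vocabulary and branches, independently of $W$ and $z$.

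**Positions.** If $N>s$, choose a uniform subset $p_1<\dots<p_s$ of the positions. Run the transformer on this subsequence, keeping the original position embeddings and targets. Let $d_\ell(i)$ be the expected distance between its $i$-th state after layer $\ell$ and $h^\ell_{p_i}$.

The output of a head is a ratio of two averages over the positions up to the current one. Their terms are bounded and Lipschitz in the states, and the denominator is at least $1/C$. Given $p_i$, the earlier sampled positions form a uniform subset of $\{1,\dots,p_i-1\}$. So, with the original states, sampling changes each average by at most $C/\sqrt i$ in expectation.

Let $w_\ell$ be the total branch weight of layer $\ell$. Then
$$d_\ell(i)\le d_{\ell-1}(i)+Cw_\ell\Big(d_{\ell-1}(i)+\frac1i\sum_{j\le i}d_{\ell-1}(j)+\frac1{\sqrt i}\Big).$$
Since $\frac1i\sum_{j\le i}j^{-1/2}\le2/\sqrt i$, induction gives
$$d_\ell(i)\le\Big(\prod_{\ell'\le\ell}(1+3Cw_{\ell'})-1\Big)\Big/\sqrt i\le e^{3C\gamma}/\sqrt i .$$
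The average of the original token losses over the sampled positions is unbiased for $f(W,z)$. Averaging the last bound over $i$, the mean of the new loss is within $C/\sqrt s$ of $f(W,z)$.

**Vocabulary.** Replace $\frac1V\sum_ve^{\xi_{i,v}}$ by an average over $s$ independent uniform tokens. The terms lie in $[1/C,C]$, so the loss changes by at most $C/\sqrt s$ in expectation.

**Branches.** In the manner of stochastic depth (Huang et al., 2016), keep each branch independently with probability $p_B=\min\{1,s^2w_B/\gamma\}$. Put $w_B'=w_B/p_B$ if it is kept, and $w_B'=0$ otherwise. Then
$$\mathbb Ew'_B=w_B,\qquad\sum_B\operatorname{Var}w_B'\le\gamma^2/s^2 .$$
By Chebyshev's inequality, at most $2s^2$ branches are kept except with probability $s^{-2}$. In the exceptional case, define the loss to be zero. Otherwise $\sum_Bw'_B\le3\gamma$.

Let $h^\ell$ now denote the states before branches are sampled. The sums
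$$\sum_{\ell'\le\ell}\ \sum_{B\text{ in layer }\ell'}(w'_B-w_B)B(h^{\ell'-1})$$
form a martingale in the Hilbert space of at most $s$ token states. Its second moment is at most $Cs\cdot s^{-2}$. By Doob's inequality, its largest norm has mean at most $C/\sqrt s$. By the discrete Gronwall inequality, the final states differ by at most $e^{3C\gamma}$ times that largest norm.

We have constructed a random loss $f_\varsigma$, where $\varsigma$ records the three samplings, such that
$$|f(W,z)-\mathbb E_\varsigma f_\varsigma(W,z)|\le C/\sqrt s\qquad(W_0\in\mathcal E,\ U\in\mathcal U).\tag{19}$$
Clip $f_\varsigma$ at $\pm2(D+4)$. This does not affect (19).

**Applying Theorem 4.1.** For each $\varsigma$, the loss $f_\varsigma/(2D+8)$ is a program of size $q\le Cs^3$ with constant $C$. Indeed, the attention scores and logits are Gram entries, while $\nu$ and softmax give bounded Lipschitz coefficients.

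At radius $2D+21$ and with errors $\|e\|\le1$, every branch is still bounded and Lipschitz. The Gronwall argument shows that each vector has norm at most $C\sqrt q$. It also shows that, between two runs, each vector and the loss change by at most
$$C\Big([W-W']_z+\sum_t\|e_t-e'_t\|\Big).$$
So the program is $Cs^3$-stable.

Apply Theorem 4.1 with $\delta=s^{-4}$ and $r=D^2s^8$. By (19) and Jensen's inequality,
$$\mathrm{Gen}(\mathcal U)\le C\Big(s^{-1/2}+\frac{s^{18a}}{\sqrt n}+s^3e^{-2m}+e^{-m/2}\Big).$$
Taking $s=1+\lfloor\min\{n^{1/(72a)},e^{m/2}\}\rfloor$ proves the theorem with $c=1/(144a)$. ∎

## Appendix D: Proof of Theorem 5.1

A matrix of $\mathcal N$-norm at most $D$ has $k$-th singular value at most $D/\tau_k$. If $\tau_k\to\infty$, the number of singular values above any $\delta>0$ is bounded independently of the size of the matrix. Part 1 follows from Lemma 3.3 and Theorem 4.1, by letting $\min(n,m)\to\infty$ and then $\delta\to0$.

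For part 2, let $z$ be uniform on $\{1,\dots,2n\}$. Use the program
$$y_1=\sqrt mE\mathbf 1_z,\qquad y_2=My_1,$$
with loss $\langle y_1,y_2\rangle$ clipped to $[-1,1]$. Put $v_z=E_0\mathbf 1_z$, and let $\Pi$ project onto the span of $\{v_z:z\in S_n\}$. Leave $E_0$ unchanged and update $M_0$ by $-\Pi/\tau$. This update has $\mathcal N$-norm at most $1$.

As $m\to\infty$, the Gram matrix of the $2n$ vectors $v_z$ tends to the identity in probability, and $v_z^\top M_0v_z\to0$. The loss therefore tends to $-1/\tau$ at sampled points and to $0$ at the others. At least half the points are unsampled, so bounded convergence gives the lower bound $1/(2\tau)$.

With probability tending to one, the empirical gradient in $M$ at initialization is $\frac1n\sum_iv_{z_i}v_{z_i}^\top$. Its polar factor is $\Pi$, so the update is one orthogonalized gradient step. ∎
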